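# A short proof of a corrected convergence theorem for the relaxed SQP method in bilevel programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du, Xu and Duan proposed a barrier-based SQP method for bilevel programs with a convex lower level. Their main theorem asserts, under boundedness assumptions, that the iterates at which the barrier parameter is reduced accumulate only at weakly stationary points. We show by an explicit example that this is false as printed, and we give a short proof of a corrected theorem. Under the same assumptions, every stationarity condition survives in the limit, except possibly the lower-level Lagrange equation. The full conclusion holds once the residual of that equation is added to the test for reducing the parameter. It holds for the unchanged algorithm if the lower-level constraints have constant gradients in the lower-level variable. The proof rests on one identity and does not use the line search.

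**Keywords:** bilevel programming; regularized logarithmic barrier; sequential quadratic programming; weak stationarity

**MR Subject Classification:** 90C30; 90C33; 90C55

## §1 Introduction

In a bilevel program, some of the variables must solve a second optimization problem, which depends on the remaining variables. We consider

$$
(\mathrm{BP})\qquad \min_{x,y}\ F(x,y)\quad\text{s.t.}\quad G(x,y)\le 0,\quad y\in S(x),
$$

where $S(x)$ is the solution set of

$$
(\mathrm P_x)\qquad \min_y\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le 0 .
$$

Here $x\in\mathbf R^{n_1}$ and $y\in\mathbf R^{n_2}$. The functions $F$ and $G=(G_1,\dots,G_m)$ are $C^1$. The functions $f$ and $g=(g_1,\dots,g_l)$ are $C^2$ and convex in $y$.

The usual reductions to one level use the solution map, the value function or the KKT system of $(\mathrm P_x)$; see [2]. The last gives a program with complementarity constraints. For such programs, relaxation methods typically reach C-stationary points [3, 4, 5], and inexact solution of the subproblems can weaken their guarantees [6]. Recent C-stationarity results for bilevel programs use a smoothed solution map [7] or a regularized gap function [8].

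Du, Xu and Duan [1] replace $(\mathrm P_x)$ by the stationarity equation $h_\varepsilon=0$ of the regularized barrier problem of [9]. They take SQP steps $d_k$ and reduce $\varepsilon$ when $\|d_k\|_1\le\hat\eta\varepsilon$. This rule and its analysis are close to those of Xu, Ye and Zhang [10]. The main theorem, [1, Theorem 3.3], asserts weak stationarity of the resulting accumulation points. Its proof relies on a descent estimate, on a theorem that $\varepsilon$ tends to zero, and on a passage to the limit with three cases.

**That theorem cannot be proved as printed, because Example 4.1 satisfies all its hypotheses and violates its conclusion.** The error is in the last equation of [1, (22)], which is obtained by dropping the second term of $h_\varepsilon+\nabla h_\varepsilon d_k=0$ in the limit. The Jacobian $\nabla h_\varepsilon$ can have order $1/\varepsilon$, so $d_k=O(\varepsilon)$ does not make this term small.

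Under the hypotheses of [1, Theorem 3.3], we prove the following.

- With the limiting barrier multiplier used in [1], the conclusion holds if and only if the residual $h_\varepsilon$ tends to zero along the subsequence. It therefore holds in full when this residual is added to the reduction test (Theorem 3.3).
- For the unchanged algorithm, the conclusion holds if each $\nabla_yg_j$ is constant (Corollary 3.1).

The proof of Theorem 3.3 takes a few lines. It needs neither of the two preparatory theorems, and one identity, (7) below, replaces the three cases. The quantities $p_k$ and the limit in the multiplier equation are taken from [1]. We know of no other proof or correction of the theorem.

Whether $\varepsilon$ is reduced infinitely often is a separate question. The assertion [1, Theorem 3.2] that it is also fails as printed (Example 4.2). We prove it when the iterates and all multipliers are bounded and the Armijo constant does not exceed the backtracking factor.

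§2 sets up the relaxed problem, §3 contains the algorithm and the proofs, §4 gives the two examples, and §5 concludes.

## §2 Preliminaries and the relaxed problem

Write $z=(x,y)$. Gradients are columns, and $\nabla$ applied to a vector function denotes its Jacobian. The norm $\|\cdot\|$ is Euclidean, and $[\cdot]_+=\max\{\cdot,0\}$ acts componentwise. Put

$$
H(z,u)=\nabla_yf(z)+\sum_{j=1}^l u_j\nabla_yg_j(z).
$$

Fix $r\ge0$. For $\varepsilon>0$, the $y$-gradient of $f-\varepsilon\sum_j\ln(-g_j)+\frac{\varepsilon r}{2}\|y\|^2$ is

$$
h_\varepsilon(z)=H(z,u)+\varepsilon ry,\qquad\text{where } u_j=-\varepsilon/g_j(z). \tag{1}
$$

With the same $u$, the chain rule gives

$$
\nabla h_\varepsilon(z)=\nabla_zH(z,u)+\sum_{j=1}^l\frac{u_j^2}{\varepsilon}\,\nabla_yg_j(z)\nabla g_j(z)^\top+\varepsilon r\,(0\ \ I). \tag{2}
$$

The relaxed problem is

$$
(\mathrm P^\varepsilon)\qquad \min_{z\in\Omega}\ F(z)\quad\text{s.t.}\quad G(z)\le0,\quad h_\varepsilon(z)=0 .
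$$

The domain $\Omega$ is not specified in [1]. One may take the barrier domain $\{z:g(z)<0\}$, or the larger set $\{z:g_j(z)\neq0\text{ for all }j\}$ on which (1) makes sense. Our theorems and examples hold for both choices.

## §3 The SQP method for the relaxed problem

**Definition 3.1** ([1, Definition 3.1]). A pair $(\bar z,u)$ is *weakly stationary* for (BP) if there are $\lambda\in\mathbf R^m$, $\mu\in\mathbf R^{n_2}$ and $p\in\mathbf R^l$ such that, with $q_j=\nabla_yg_j(\bar z)^\top\mu$,

- **(W1)** $\nabla F(\bar z)+\nabla G(\bar z)^\top\lambda+\nabla_zH(\bar z,u)^\top\mu+\nabla g(\bar z)^\top p=0$;
- **(W2)** $0\le\lambda\perp G(\bar z)\le0$;
- **(W3)** $H(\bar z,u)=0$;
- **(W4)** $p_j=0$ if $g_j(\bar z)\ne0=u_j$; $\ q_j=0$ if $g_j(\bar z)=0\ne u_j$; $\ p_jq_j\ge0$ if $g_j(\bar z)=0=u_j$.

The point $\bar z$ is weakly stationary if this holds for some $u\in\mathbf R^l$.

Given $z_k\in\Omega$, $\varepsilon_k>0$ and a symmetric positive definite matrix $B_k$, write $h_k=h_{\varepsilon_k}(z_k)$ and consider

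$$
(\mathrm{QP})_k\qquad
\begin{aligned}
\min_d\ \ &\nabla F(z_k)^\top d+\tfrac12d^\top B_kd\\
\text{s.t.}\ \ &G(z_k)+\nabla G(z_k)d\le0,\qquad h_k+\nabla h_{\varepsilon_k}(z_k)d=0 .
\end{aligned}
$$

As in [1], these subproblems are assumed feasible. The solution $d_k$ and its multipliers $\lambda_k,\mu_k$ satisfy

$$
\nabla F(z_k)+B_kd_k+\nabla G(z_k)^\top\lambda_k+\nabla h_{\varepsilon_k}(z_k)^\top\mu_k=0, \tag{3}
$$

$$
0\le\lambda_k\perp G(z_k)+\nabla G(z_k)d_k\le0, \tag{4}
$$

$$
h_k+\nabla h_{\varepsilon_k}(z_k)d_k=0. \tag{5}
$$

Define $u_k,q_k,p_k\in\mathbf R^l$ by

$$
u_{kj}=\frac{-\varepsilon_k}{g_j(z_k)},\qquad q_{kj}=\nabla_yg_j(z_k)^\top\mu_k,\qquad p_{kj}=\frac{\varepsilon_kq_{kj}}{g_j(z_k)^2}.
$$

By (2), equation (3) reads

$$
\nabla F(z_k)+\nabla G(z_k)^\top\lambda_k+\nabla_zH(z_k,u_k)^\top\mu_k+\nabla g(z_k)^\top p_k=-B_kd_k-\varepsilon_kr\,(0,\mu_k). \tag{6}
$$

We also have the identity

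$$
\big(p_{kj}\,g_j(z_k)\big)^2=(u_{kj}q_{kj})^2=\varepsilon_k\,p_{kj}q_{kj}, \tag{7}
$$

since all three expressions equal $\varepsilon_k^2q_{kj}^2/g_j(z_k)^2$.

**Algorithm 1.** Choose $\eta\in(0,\frac12)$, $\rho,\rho_1,\delta,\hat\eta\in(0,1)$, $\varepsilon_0,\sigma_{-1}>0$, $z_0\in\Omega$ and $B_0$. For $k=0,1,\dots$ do the following.

1. Stop if a termination criterion is met.
2. Solve $(\mathrm{QP})_k$ for $d_k,\lambda_k,\mu_k$.
3. Let $\tau_k=\max\{\|\lambda_k\|_\infty,\|\mu_k\|_\infty\}$. Put $\sigma_k=\sigma_{k-1}$ if $\sigma_{k-1}\ge\tau_k+\delta$, and $\sigma_k=\tau_k+2\delta$ otherwise.
4. Let $\varphi_k=F+\sigma_k(\|h_{\varepsilon_k}\|_1+\|[G]_+\|_1)$, and let $D_k$ be its directional derivative at $z_k$ along $d_k$. Put $z_{k+1}=z_k+\alpha_kd_k$, where $\alpha_k$ is the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ such that $z_k+\alpha d_k\in\Omega$ and
$$
\varphi_k(z_k+\alpha d_k)-\varphi_k(z_k)\le\eta\alpha D_k. \tag{8}
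$$
5. Put $\varepsilon_{k+1}=\rho_1\varepsilon_k$ if the reduction test holds, and $\varepsilon_{k+1}=\varepsilon_k$ otherwise. Choose $B_{k+1}$.

We consider two reduction tests:

$$
(\mathrm T)\quad\|d_k\|_1\le\hat\eta\varepsilon_k,
\qquad\qquad
(\mathrm T')\quad\|d_k\|_1+\|h_k\|_1\le\hat\eta\varepsilon_k .
$$

With (T), this is the algorithm of [1]. The corrected test (T′) needs no additional function evaluation. Unless a test is named, the results below apply to both.

Throughout, the algorithm is assumed not to terminate, and $K$ is the set of iterations at which the test holds. The following two assumptions are those of [1].

**Assumption 3.1.** There are $M\ge\beta>0$ with $\beta\|d\|^2\le d^\top B_kd\le M\|d\|^2$ for all $k$ and $d$.

**Assumption 3.2.** The sequence $\{u_k\}$ is bounded.

Theorems 3.1–3.4 are numbered like their counterparts in [1]. The first two concern only whether $K$ is infinite. **The main result, Theorem 3.3, is independent of them.**

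**Theorem 3.1.** *The convex function*

$$
\ell_k(t)=t\nabla F(z_k)^\top d_k-\sigma_kt\|h_k\|_1+\sigma_k\big(\|[G(z_k)+t\nabla G(z_k)d_k]_+\|_1-\|[G(z_k)]_+\|_1\big)
$$

*satisfies*

$$
\varphi_k(z_k+td_k)-\varphi_k(z_k)=\ell_k(t)+o(t)\qquad(t\downarrow0), \tag{9}
$$

*and $D_k=\ell_k'(0+)\le\ell_k(1)\le-d_k^\top B_kd_k-\delta\|h_k\|_1$.*

**Proof.** First-order expansion and (5) give (9). Since $\ell_k(0)=0$, convexity gives $D_k=\ell_k'(0+)\le\ell_k(1)$. Multiplying (3) by $d_k$ and using (4) and (5), we get

$$
\ell_k(1)=-d_k^\top B_kd_k+\big(\lambda_k^\top G(z_k)-\sigma_k\|[G(z_k)]_+\|_1\big)+\big(\mu_k^\top h_k-\sigma_k\|h_k\|_1\big).
$$

Now use $\lambda_k\ge0$ and $\sigma_k\ge\tau_k+\delta$. ∎

This is the classical descent estimate for the $l_1$ merit function, going back to Han [11]. It shows that Step 4 is well defined.

**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold, let $\{(z_k,\lambda_k,\mu_k)\}$ be bounded, and let $\eta\le\rho$. Then $K$ is infinite.*

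**Proof.** Suppose that $K$ is finite. Then $\varepsilon_k$ is eventually a constant $\varepsilon$. Also $\sigma_k$ is eventually a constant $\sigma$, because it is bounded and each change raises it by more than $\delta$. We consider only large $k$.

By Assumption 3.2, the iterates lie in a compact subset of $\Omega$. Hence $d_k$ is bounded, by (3) and Assumption 3.1, and (9) is uniform in $k$. As the test fails, $\|d_k\|_1+\|h_k\|_1>\hat\eta\varepsilon$. So $D_k\le\ell_k(1)\le-c$ for some constant $c>0$. Summing (8) gives $\sum\alpha_k<\infty$, and therefore $z_k$ converges to some $\bar z$.

The rejected trial step $t_k=\alpha_k/\rho$ tends to zero. Its trial point lies in $\Omega$, so it violates (8). Since $\eta\le\rho$ and $D_k<0$,

$$
\ell_k(t_k)\ge\alpha_kD_k-o(\alpha_k).
$$

On the other hand, convexity and $\ell_k(\alpha_k)\to0$ give

$$
\frac{\ell_k(t_k)-\ell_k(\alpha_k)}{t_k-\alpha_k}\le\frac{\ell_k(1)-\ell_k(\alpha_k)}{1-\alpha_k}\le-c+o(1).
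$$

Put $a_{ki}=G_i(z_k)+\alpha_k\nabla G_i(z_k)^\top d_k$. By (4), $a_{ki}\le(1-\alpha_k)G_i(z_k)$, and constraints with $G_i(z_k)\le0$ contribute nothing to $\ell_k$ on $[0,1]$. The definition of $\ell_k$ and the last two displays therefore yield

$$
\sigma\sum_{i:\,G_i(z_k)>0}[-a_{ki}]_+=\ell_k(\alpha_k)-\alpha_kD_k\ge c(\rho^{-1}-1)\alpha_k-o(\alpha_k).
$$

Let $N_k=\sum_{i:\,G_i(\bar z)\ge0}[-G_i(z_k)]_+$, so that $N_k\to0$. Every $i$ with $G_i(z_k)>0$ is an index of this sum, and $G_i(z_{k+1})=a_{ki}+o(\alpha_k)$. Thus

$$
N_{k+1}\ge(1-\alpha_k)N_k+\frac c\sigma(\rho^{-1}-1)\alpha_k-o(\alpha_k)>N_k\ge0
$$

for all large $k$. This contradicts $N_k\to0$. ∎

The condition $\eta\le\rho$ is automatic if $\rho\ge\frac12$, which covers the experiments in [1]. We now come to the main theorem.

**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold, and let $\{(\lambda_k,\mu_k,p_k)\}_{k\in K}$ be bounded.*

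*(i) Suppose $(z_k,u_k)\to(\bar z,\bar u)$ along an infinite set $J\subseteq K$. Then (W1), (W2) and (W4) hold at $(\bar z,\bar u)$ for some $\lambda,\mu,p$. The pair is weakly stationary if and only if $h_k\to0$ along $J$.*

*(ii) With the test (T′), every accumulation point of $\{z_k\}_{k\in K}$ is weakly stationary for (BP).*

**Proof.** (i) Since $J$ is infinite, the parameter is reduced infinitely often. So $\varepsilon_k\to0$, and the test gives $d_k\to0$ along $J$. Take a subsequence of $J$ on which $(\lambda_k,\mu_k,p_k)\to(\lambda,\mu,p)$; then $q_k\to q$. In the limit, (6) becomes (W1) and (4) becomes (W2).

By (7), $p_{kj}q_{kj}\ge0$, and the right side of (7) tends to zero. Hence

$$
p_j\,g_j(\bar z)=0,\qquad \bar u_jq_j=0,\qquad p_jq_j\ge0\qquad(j=1,\dots,l), \tag{10}
$$

which implies (W4). Finally, (1) gives $h_k\to H(\bar z,\bar u)$ along $J$. So (W3) holds exactly when this limit is zero.

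(ii) Given an accumulation point $\bar z$, Assumption 3.2 provides $J$ and $\bar u$ as in (i). Along $J$, the test (T′) gives $\|h_k\|_1\le\hat\eta\varepsilon_k\to0$. ∎

The same identity gives a sufficient condition for bounded multipliers, by the usual normalization argument (compare [1, 5]).

**Theorem 3.4.** *Let Assumption 3.1 hold, and let $(z_k,u_k)\to(\bar z,\bar u)$ along an infinite set $J\subseteq K$. Suppose that the rows of $\nabla_zH(\bar z,\bar u)$, together with the gradients at $\bar z$ of those $G_i$ and $g_j$ that vanish there, are linearly independent. Then $\{(\lambda_k,\mu_k,p_k)\}_{k\in J}$ is bounded, and the conclusions of Theorem 3.3(i) hold.*

**Proof.** Otherwise, along a subsequence, $s_k=\|(\lambda_k,\mu_k,p_k)\|\to\infty$ and $(\lambda_k,\mu_k,p_k)/s_k\to(\lambda,\mu,p)\ne0$. Divide (6) and the complementarity equations in (4) by $s_k$, and divide (7) by $s_k^2$. In the limit,

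$$
\nabla G(\bar z)^\top\lambda+\nabla_zH(\bar z,\bar u)^\top\mu+\nabla g(\bar z)^\top p=0,\qquad \lambda_iG_i(\bar z)=0,\qquad p_jg_j(\bar z)=0 .
$$

This contradicts linear independence. The proof of Theorem 3.3(i) uses boundedness only along $J$, so it applies. ∎

For an important class of problems, the original test suffices.

**Corollary 3.1.** *Under the hypotheses of Theorem 3.3, suppose that each $\nabla_yg_j$ is constant. Then, with the original test (T), every accumulation point of $\{z_k\}_{k\in K}$ is weakly stationary for (BP).*

**Proof.** Take a subsequence and limits $\bar z,\bar u,\lambda,\mu,p$ as in the proof of Theorem 3.3. By (1) and (2), equation (5) gives $H(z_k,v_k)\to0$, where

$$
v_{kj}=\theta_{kj}u_{kj},\qquad \theta_{kj}=1+u_{kj}\nabla g_j(z_k)^\top d_k/\varepsilon_k .
$$

The test (T) bounds $\theta_{kj}$. So we may assume $v_k\to v$, with each $v_j$ a multiple of $\bar u_j$. Then $H(\bar z,v)=0$, and (10) remains true with $v$ in place of $\bar u$. So does (W1), because $\nabla_zH(z,u)$ does not depend on $u$. Thus $(\bar z,v)$ is weakly stationary. ∎

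The vector $v_k$ is the standard Newton multiplier estimate of barrier methods [12]. According to [1, Table 1], twelve of the thirteen test problems there have linear or box constraints at the lower level, so their $\nabla_yg_j$ are constant.

**Remark 3.1.** Definition 3.1, like its source, imposes no sign on $u$ or $g(\bar z)$, and Corollary 3.1 asserts none. In Theorem 3.3(ii), the choice $\Omega=\{g<0\}$ gives more. Letting $k\to\infty$ in $u_{kj}g_j(z_k)=-\varepsilon_k$ yields $0\le\bar u\perp g(\bar z)\le0$. By convexity, $\bar y\in S(\bar x)$. Thus $\bar z$ is feasible for (BP), and $(\bar z,\bar u)$ is C-stationary for the KKT reformulation in the sense of [3].

**Remark 3.2.** In [1], the reduction test uses the 1-norm, while the index set in the theorems is written $\{k:\|d_k\|\le\hat\eta\varepsilon_k\}$. The argument there treats this set as $K$. The proofs of Theorem 3.3(i), Theorem 3.4 and Corollary 3.1 use the test only through $\varepsilon_k\to0$ and $d_k=O(\varepsilon_k)$. They therefore apply to that set too whenever $\varepsilon_k\to0$. In both examples below, the two sets coincide.

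## §4 Examples

Both examples use the original test (T), $r=1$, and $B_k=I$, so Assumption 3.1 holds. All iterates are computed exactly.

**Example 4.1** (failure of [1, Theorem 3.3]). Let $z=(x_1,x_2,y_1,y_2)$ and

$$
\begin{aligned}
F&=-x_1+(1+y_1)y_2+\tfrac18(x_2^2+y_1^2), & G&=x_1^2+x_2^2-1,\\
f&=\big(\tfrac54-\tfrac32x_2^2\big)y_1+\tfrac12(y_1-x_2)^2-x_1y_2, & g&=\tfrac12y_2^2-y_1 .
\end{aligned}
$$

Both $f$ and $g$ are convex in $y$, and

$$
H(z,u)=\big(\tfrac54-\tfrac32x_2^2+y_1-x_2-u,\ \ -x_1+uy_2\big).
$$

Let $e=(0,1,1,0)$. Take $\rho_1=\hat\eta=\frac34$, $\varepsilon_0=\frac1{10}$ and $z_0=\varepsilon_0e$. The other parameters are arbitrary. We show by induction that $z_k=\varepsilon_ke$ and $k\in K$ for all $k$. Suppose $z_k=\varepsilon e$ with $\varepsilon=\varepsilon_k\le\frac1{10}$. Then $u_k=1$.

*The direction.* For $t>0$, we have $F(te)=t^2/4$ and $h_\varepsilon(te)=(\psi(t),0)$, where

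$$
\psi(t)=\frac54-\frac32t^2-\frac\varepsilon t+\varepsilon t,\qquad
\psi(\varepsilon)=\frac14-\frac{\varepsilon^2}2=\frac\varepsilon4\,\psi'(\varepsilon).
$$

So $d=-\frac\varepsilon4e$ satisfies (5). It satisfies the linearized inequality strictly. Moreover,

$$
\nabla F(z_k)+d=(-1,0,0,1+\varepsilon),
$$

which is the gradient at $z_k$ of the second component of $h_\varepsilon$. Hence (3)–(5) hold with

$$
d_k=-\tfrac\varepsilon4e,\qquad\lambda_k=0,\qquad\mu_k=(0,-1).
$$

This is the unique solution of the strictly convex subproblem. Since $\nabla_yg(z_k)=(-1,0)$, we get $q_k=p_k=0$.

*The step.* Here $D_k=-\varepsilon^2/8-\sigma_k\psi(\varepsilon)$. The full step leads to $\frac34\varepsilon e$, where $g<0$ and $G<0$. It changes $F$ by $-7\varepsilon^2/64\le-\varepsilon^2/16$, and

$$
\big|\psi(\tfrac34\varepsilon)\big|=\tfrac1{12}+\tfrac3{32}\varepsilon^2\le\tfrac12\psi(\varepsilon).
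$$

So the change in $\varphi_k$ is at most $\frac12D_k\le\eta D_k$, and $\alpha_k=1$. Since $\|d_k\|_1=\varepsilon/2$, the test (T) holds. Thus $\varepsilon_{k+1}=\frac34\varepsilon$ and $z_{k+1}=\varepsilon_{k+1}e$, which completes the induction.

*The limit.* We have $z_k\to0$, and $u_k,\lambda_k,\mu_k,p_k$ are constant. All hypotheses of [1, Theorem 3.3] therefore hold. At the origin, $\nabla G=0$ and

$$
\nabla F=(-1,0,0,1),\quad \nabla g=(0,0,-1,0),\quad \nabla_zH_1=(0,-1,1,0),\quad \nabla_zH_2=(-1,0,0,u).
$$

The first and fourth components of (W1) read $-1-\mu_2=0$ and $1+u\mu_2=0$, which force $u=1$. But (W3) forces $u=\frac54$. **The limit is not weakly stationary for any choice of multipliers.** In agreement with Theorem 3.3(i), $h_k\to(\frac14,0)\neq0$.

The failure is not caused by degeneracy. The vectors $\nabla g,\nabla_zH_1,\nabla_zH_2$ are linearly independent, so the example also refutes [1, Corollary 3.1]. Slater's condition holds at the lower level. Adding $[y_1-1]_+^3$ to $g$ makes the lower-level feasible set compact without changing the iterates, so [1, Assumptions 2.1 and 2.2] do not help.

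**Example 4.2** (failure of [1, Theorem 3.2]). Let $x,y\in\mathbf R$ and

$$
F=x,\qquad G=(x,\,-x-2),\qquad f=\tfrac12y^2,\qquad g=y^2-1 .
$$

Take $\eta=\frac25$, $\rho=\frac15$, $\sigma_{-1}=9$, $\varepsilon_0=\frac1{10}$ and $z_0=(\frac14,0)$.

At a point $(x,0)$ with $0<x<1$, the subproblem gives $d_k=(-1,0)$ and zero multipliers. So $\sigma_k=9$, and the test fails. Along the search segment, the merit function is $x+9[x]_+$, and $D_k=-10$. Thus (8) holds exactly when $\alpha\le3x$. By induction,

$$
z_k=\big(\tfrac14\,5^{-k},\,0\big),\qquad\alpha_k=5^{-k-1},\qquad u_k=\varepsilon_k=\varepsilon_0 .
$$

All these sequences are bounded, yet $K$ is empty. The condition $\eta\le\rho$ therefore cannot simply be omitted from Theorem 3.2.

## §5 Conclusion

The main theorem of [1] is false as printed, because a step of order $\varepsilon$ does not force the barrier residual to vanish. Under the same hypotheses, its full conclusion holds once that residual enters the reduction test. It also holds for the unchanged algorithm when each $\nabla_yg_j$ is constant. In both cases the proof is a direct passage to the limit in the optimality conditions of the subproblem and in the identity (7).
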